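\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal rates of MCMC integration for $L^p$ functions without interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hofstadler proved that, under a spectral gap condition, Markov chain Monte Carlo (MCMC) integrates $L^p$ functions, $p\in(1,2]$, with absolute mean error of the optimal order $n^{1/p-1}$.
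His proof rests on the Riesz--Thorin theorem.
We give a short, self-contained proof which needs only a telescoping sum and the inequalities of Jensen and H\"older.
The assumptions are the same and the constant is never larger.
\end{abstract}

\noindent
\textbf{Classification:} 65C05; 60J22; 60E15

\section{Introduction}

Let $f$ be an integrable real function on a probability space $(\cX,\mathcal{F}_\cX,\pi)$.
An MCMC method runs a Markov chain $(X_n)_{n\in\N}$ which leaves $\pi$ invariant, and approximates
\[
\pi(f)=\int_\cX f(x)\,\pi(\d x)
\qquad\text{by}\qquad
S_nf=\frac1n\sum_{j=1}^n f(X_j).
\]
If $f$ only has a moment of order $p\in(1,2)$, then the mean squared error can be infinite, and one works with the \textit{absolute mean error} $\E|S_nf-\pi(f)|$.
In general its worst case over the unit ball of $L^p(\pi)$ cannot decay faster than $n^{1/p-1}$, see \cite[Section 2.2.9]{Nov88} and \cite[Section 5]{Hei94}.

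Rudolf and Schweizer \cite{RS15} reached this order for reversible, uniformly ergodic chains, and came arbitrarily close to it for chains with a spectral gap.
For stationary chains with a spectral gap on a finite state space it was obtained by Naor, Rao and Regev \cite[Remark 3]{NRR20}.
The general result is due to Hofstadler \cite[Theorem 2.3]{Hof25}.
Let $K$ be the transition operator, let $s$ bound the norm of $(\Id-K)^{-1}$ on centred $L^2(\pi)$ functions, and let $M_q$ be the $L^q(\pi)$ norm of the density of the initial distribution $\nu$, where $p\in(1,2]$ and $1/p+1/q=1$.
His theorem says that
\begin{equation}\label{eq:known}
\E_\nu\big[|S_nf-\pi(f)|\big]
\le \frac{2^{2/p-1}(8s^2)^{1-1/p}\,M_q\,\norm{f}_{L^p(\pi)}}{n^{1-1/p}}.
\end{equation}

Each of \cite{RS15,NRR20,Hof25} passes from a mean squared error bound to $p<2$ by the Riesz--Thorin interpolation theorem, whose standard proof goes through complex-valued functions and the three lines theorem.
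In \cite{Hof25} the mean squared error bound comes from a closed formula for $\sum_{j,k}K^{|j-k|}$, verified by induction.
That step can be shortened by an argument of Chatterjee \cite{Cha23}, but the interpolation remains.
The purpose of this note is to prove \eqref{eq:known} without it, see Theorem~\ref{thm:main}.

The idea is to look at the stationary chain at a uniformly random time $J\in\{1,\dots,n\}$.
For a function $V$ of the chain put $\widehat V=\E_\pi[V\mid X_J]-\E_\pi[V]$.
The absolute mean error equals $M_q\,\E_\pi[\widehat Yf(X_J)]$ for some $Y$ in the unit ball of $L^q$, so it is enough to bound the $q$-th moment of $\widehat Y$.
For normalised $Y$, convexity gives the pointwise inequality
\[
|\widehat Y/2|^q\le(\widehat Y/2)^2+(\widehat U/2)^2,
\]
where $U$ is the standardisation of $|Y|^{q/2}$.
Only squares appear on the right, and the mean squared error bound controls both of them.

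To our knowledge this pointwise step is new, while the other ingredients have precedents.
Lemma~\ref{lem:mse} and its proof are those of \cite[Theorem 1.2]{Cha23}, which is stated for finite state spaces and with $4s$ in place of $4s-1$.
The final change of measure is the one used in \cite{Hof25}.
A dual form of moment bounds for $S_nf$, in terms of conditional expectations, is recorded in \cite[Corollary 1.7]{NRR20}.
Applying an $L^2$ estimate to a power of a function is a familiar device, see e.g.\ \cite{CGR10}.
Closest to our use of it is the proof of \cite[Theorem 2.1]{CPR18}, where Jensen's inequality is applied with exponent $q/2$ and the resulting power is split into its mean and its centred part.
The $L^q$ contraction constant found there does not tend to zero with the $L^2$ constant, so it gives no rate for our problem.

Section~\ref{sec:bounds} contains the setting and the theorem, and Section~\ref{sec:proofs} the complete proof.

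\section{Error bounds for the MCMC estimator}\label{sec:bounds}

Let $K$ be a Markov kernel on $(\cX,\mathcal{F}_\cX)$ with invariant distribution $\pi$.
We write $\mathbb{P}_\nu$ and $\E_\nu$ for probability and expectation when $(X_n)_{n\in\N}$ has kernel $K$ and $X_1\sim\nu$.
Reversibility, irreducibility and a topology on $\cX$ will not be needed.

The spaces $L^p(\pi)$ are real, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\pi)$, and
\[
L^2_0(\pi)=\{h\in L^2(\pi)\colon\pi(h)=0\}.
\]
The kernel acts on functions by $Kh(x)=\int_\cX h(y)K(x,\d y)$.
By Jensen's inequality and invariance, this operator is a contraction on $L^2_0(\pi)$.
We work under the hypothesis of \cite{Hof25}.

\begin{assumption}\label{ass:inverse}
The operator $\Id-K$ is invertible on $L^2_0(\pi)$, and the norm of its inverse is at most $s<\infty$.
\end{assumption}

\begin{rem}
If $K$ has norm $\lambda<1$ on $L^2_0(\pi)$, then the Neumann series shows that one can take $s=1/(1-\lambda)$.
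We leave aside the trivial case $L^2_0(\pi)=\{0\}$, in which every $f$ is almost everywhere constant and all errors below vanish.
Then $s\ge1/2$, because $\Id-K$ has norm at most $2$.
\end{rem}

For $\nu\ll\pi$ and $q\in[1,\infty]$ put $M_q=\norm{\frac{\d\nu}{\d\pi}}_{L^q(\pi)}$.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass:inverse} holds.
Let $p\in(1,2]$ and $1/p+1/q=1$, and let $\nu\ll\pi$ with $M_q<\infty$.
Then all $f\in L^p(\pi)$ and $n\in\N$ satisfy
\[
\E_\nu\big[|S_nf-\pi(f)|\big]
\le 2^{1/p}\left(\frac{4s-1}{n}\right)^{1-1/p}M_q\,\norm{f}_{L^p(\pi)}.
\]
\end{thm}

\begin{rem}\label{rem:constant}
Theorem~\ref{thm:main} implies \eqref{eq:known} for all values of the parameters.
Indeed, $4s^2-(4s-1)=(2s-1)^2\ge0$, and therefore
\[
2^{1/p}(4s-1)^{1-1/p}\le 2^{1/p}(4s^2)^{1-1/p}=2^{2/p-1}(8s^2)^{1-1/p}.
\]
The better dependence on $s$ is owed to Chatterjee's bound.
Inserting that bound into the Riesz--Thorin theorem would save a further factor $2^{1/q}\le\sqrt2$.
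\end{rem}

\begin{rem}
A \textit{burn-in} of length $n_0$ does not affect the bound.
For the average over $X_{n_0+1},\dots,X_{n_0+n}$ the proof is the same, with $J$ uniform on $\{n_0+1,\dots,n_0+n\}$.
\end{rem}

\section{Proofs}\label{sec:proofs}

Throughout this section Assumption~\ref{ass:inverse} is in force, $n\in\N$ is fixed, and
\[
\rho=\sqrt{(4s-1)/n}.
\]
For a random variable $V$ we write $\norm{V}_r=\E_\pi[|V|^r]^{1/r}$.
We begin with the mean squared error of the stationary chain.

\begin{lem}[cf.\ \cite{Cha23}]\label{lem:mse}
Every $h\in L^2_0(\pi)$ satisfies $\norm{S_nh}_2\le\rho\,\norm{h}_{L^2(\pi)}$.
\end{lem}

\begin{proof}
Write $h=u-Ku$ with $\norm{u}_{L^2(\pi)}\le s\norm{h}_{L^2(\pi)}$.
For $1\le j\le n$, stationarity, the Markov property and telescoping give
\[
\sum_{k=j}^n\E_\pi[h(X_j)h(X_k)]
=\sum_{k=j}^n\langle h,K^{k-j}h\rangle
=\langle h,u-K^{n-j+1}u\rangle
\le2s\norm{h}_{L^2(\pi)}^2.
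\]
Summing over $j$, doubling, and subtracting the $n$ diagonal terms that were counted twice, we get $n^2\norm{S_nh}_2^2\le(4s-1)\,n\norm{h}_{L^2(\pi)}^2$.
\end{proof}

The main step bounds the correlation of the error with an arbitrary function of the chain.

\begin{prop}\label{prop:cov}
Let $p\in(1,2]$ and $1/p+1/q=1$.
If $f\in L^p(\pi)$ and $Y$ is a measurable function of the chain with $\norm{Y}_q<\infty$, then
\[
\E_\pi\big[Y\,(S_nf-\pi(f))\big]\le2^{1/p}\rho^{2/q}\,\norm{Y}_q\,\norm{f}_{L^p(\pi)}.
\]
\end{prop}

\begin{proof}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the chain, so that $X_J\sim\pi$.
For an integrable function $V$ of the chain set $\widehat V=\E_\pi[V\mid X_J]-\E_\pi[V]$.
Averaging over $J$ gives $\E_\pi[V\,S_nf]=\E_\pi[Vf(X_J)]$, and hence
\begin{equation}\label{eq:dual}
\E_\pi\big[V\,(S_nf-\pi(f))\big]=\E_\pi\big[\widehat Vf(X_J)\big],
\end{equation}
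whenever $V$ and $f$ have finite moments of conjugate orders.
If $\norm{V}_2<\infty$, then $\widehat V=h(X_J)$ for some $h\in L^2_0(\pi)$.
By \eqref{eq:dual} with $h$ in place of $f$, and by Lemma~\ref{lem:mse}, we have $\norm{\widehat V}_2^2=\E_\pi[V\,S_nh]\le\rho\norm{V}_2\norm{\widehat V}_2$.
Thus
\begin{equation}\label{eq:L2}
\norm{\widehat V}_2\le\rho\,\norm{V}_2.
\end{equation}

By homogeneity we may assume $\norm{Y}_q=1$.
Then the mean $m$ and the standard deviation $\sigma$ of $|Y|^{q/2}$ satisfy $m^2+\sigma^2=1$.
Write $|Y|^{q/2}=m+\sigma U$, with $U=0$ if $\sigma=0$, so that $\E_\pi[U]=0$ and $\norm{U}_2\le1$.
Since $q\ge2$, the function $t\mapsto|t|^{q/2}$ is convex.
Jensen's inequality, followed by the Cauchy--Schwarz inequality in $\mathbb{R}^2$, gives almost surely
\[
|\widehat Y/2|^{q/2}
\le\frac{\E_\pi\big[|Y|^{q/2}\mid X_J\big]+\E_\pi\big[|Y|^{q/2}\big]}{2}
=m+\sigma\,\widehat U/2
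\le\sqrt{1+(\widehat U/2)^2}.
\]
It follows that
\begin{equation}\label{eq:pointwise}
|\widehat Y/2|^q\le(\widehat Y/2)^2+(\widehat U/2)^2.
\end{equation}
Indeed, where $|\widehat Y/2|\ge1$ we square the previous display and use $1\le(\widehat Y/2)^2$, and elsewhere $|\widehat Y/2|^q\le(\widehat Y/2)^2$ because $q\ge2$.

As $\norm{Y}_2\le\norm{Y}_q=1$ and $\norm{U}_2\le1$, taking expectations in \eqref{eq:pointwise} and using \eqref{eq:L2} yields $\E_\pi[|\widehat Y/2|^q]\le\rho^2/2$, that is, $\norm{\widehat Y}_q\le2^{1/p}\rho^{2/q}$.
H\"older's inequality in \eqref{eq:dual}, with $V=Y$, completes the proof.
\end{proof}

\begin{rem}
Inequality \eqref{eq:L2} says that the maximal correlation between the chain and $X_J$ is at most $\rho$.
Covariance bounds of the form in Proposition~\ref{prop:cov} are known in the theory of mixing, where they are derived by interpolation, see \cite{BB85}.
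The direct argument above is possible because $\widehat V$ is a difference of two averages of $V$, to each of which Jensen's inequality applies.
\end{rem}

Proposition~\ref{prop:cov} also recovers the $p$-mean error bounds of \cite[Proposition 3.2 and Corollary 3.3]{Hof25}, again with $4s-1$ in place of $4s^2$.
This is not needed for Theorem~\ref{thm:main}.

\begin{cor}
Let $p\in[1,2]$, $f\in L^p(\pi)$, and $\nu\ll\pi$ with $M_\infty<\infty$. Then
\[
\E_\nu\big[|S_nf-\pi(f)|^p\big]
\le2\left(\frac{4s-1}{n}\right)^{p-1}M_\infty\,\norm{f}_{L^p(\pi)}^p.
\]
\end{cor}

\begin{proof}
Put $D=S_nf-\pi(f)$.
The triangle inequality gives $\norm{D}_p\le2\norm{f}_{L^p(\pi)}$, which suffices for $p=1$.
For $p>1$ take $Y=|D|^{p-1}\sgn D$ in Proposition~\ref{prop:cov}.
Since $\norm{Y}_q=\norm{D}_p^{p-1}<\infty$, we obtain $\norm{D}_p\le2^{1/p}\rho^{2/q}\norm{f}_{L^p(\pi)}$.
In both cases we conclude by $\E_\nu[|D|^p]=\E_\pi[\frac{\d\nu}{\d\pi}(X_1)|D|^p]\le M_\infty\norm{D}_p^p$.
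\end{proof}

The theorem corresponds to another choice of $Y$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y=\frac{\d\nu}{\d\pi}(X_1)\,\sgn(S_nf-\pi(f))$, so that $\norm{Y}_q\le M_q$.
The law of the chain under $\mathbb{P}_\nu$ has density $\frac{\d\nu}{\d\pi}(X_1)$ with respect to its law under $\mathbb{P}_\pi$.
Proposition~\ref{prop:cov} therefore gives
\[
\E_\nu\big[|S_nf-\pi(f)|\big]
=\E_\pi\big[Y\,(S_nf-\pi(f))\big]
\le2^{1/p}\rho^{2/q}M_q\,\norm{f}_{L^p(\pi)},
\]
and $\rho^{2/q}=((4s-1)/n)^{1-1/p}$.
\end{proof}

\end{document}
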